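\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem*{Remark}{Remark}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\R{\mathbf{R}}
\def\E{\mathbb{E}}
\def\Real{\mathbb{R}}
\def\calS{\mathcal{S}}
\def\CVaR{\mathrm{CVaR}_p}

\title{Sharp Limits of Min-Max Portfolio Optimization under Partial Mixture Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer with little data on stressed markets may model returns as a mixture of a known normal regime and an ambiguous stress regime, whose weight $q$ lies in $[q_0-\varepsilon,q_0+\varepsilon]$ and whose law lies in a Wasserstein ball of radius $r(q)$. Shyamalkumar and Wang reduce the robust Mean-Variance and Mean-CVaR portfolio problems for this model to min-max problems. We show that both reductions can select the wrong portfolio, even for the beta-shaped radii they recommend. For each problem we give a necessary and sufficient condition on a positive $C^2$ radius for the reduction to be exact in all markets and at all levels of risk aversion. The strict form of the Mean-Variance condition also yields exponential convergence of their algorithm, with small constant steps, to the robust optimum. For beta-shaped radii these conditions are explicit thresholds on $\varepsilon$. We then determine the worst regret of the min-max portfolio, as a fraction of the disutility added by stress and ambiguity. For Mean-CVaR we find it for every radius function, and its supremum is Birkhoff's contraction coefficient of the weight interval. For Mean-Variance the supremum is $\varepsilon^2/(q_+(1-q_+))$, provided that $q_+=q_0+\varepsilon\le 1/2$ and that stress is adverse for the optimal portfolio.
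\end{abstract}

\section{Introduction}

An asset-liability manager usually has many observations of ordinary markets and very few of crises. It is then reasonable to trust a fitted model of the former, and to guard against errors in both the frequency and the severity of the latter. Tang and Yang \cite{TY} studied worst-case moments under such partial ambiguity. Shyamalkumar and Wang \cite{SW} carried the model over to portfolio selection. Here we ask how far their method extends, and what an investor loses by using it outside that range.

Let $\R$ be the vector of returns of $d$ assets, and let $\x$ be a portfolio in the probability simplex $\Delta\subset\Real^d$. The ambiguity set of \cite{SW} is
\begin{equation}\label{set}
\calS=\{(1-q)P_N+qP_S:\ q\in Q,\ W(P_S,P_{S_0})\le r(q)\},
\end{equation}
where $W$ is a Wasserstein distance and $Q=[q_-,q_+]=[q_0-\varepsilon,q_0+\varepsilon]$. Both the Mean-Variance and the Mean-CVaR disutility have the form $D(P,\x)=\min_a\E_P\,\psi_a(\x'\R)$ for a scalar $a$. Put
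\[
F(\x)=\sup_{P\in\calS}\min_{a\in\Real}\E_P\,\psi_a(\x'\R),\qquad
G(\x)=\min_{a\in\Real}\sup_{P\in\calS}\E_P\,\psi_a(\x'\R).
\]
The investor wants a minimizer $\x^*$ of $F$. The algorithms of \cite{SW} approximate a minimizer $\hat\x$ of $G$. Theorems 1 and 5 of \cite{SW} identify the two problems by Sion's minimax theorem. That theorem needs a convex set, and $\calS$ need not be convex when the radius depends on $q$. In general we only have $F\le G$, and therefore
\begin{equation}\label{regret}
0\le F(\hat\x)-F(\x^*)\le G(\x^*)-F(\x^*).
\end{equation}
We call the middle term the \emph{regret}.

The interchange is well understood for convex ambiguity sets; see Walley \cite{Walley} for variance and Zhu and Fukushima \cite{ZF} for CVaR. The closest work to ours is that of Mao, Wang and Wu \cite{MWW}. They prove the interchange for CVaR on general convex sets (their Theorem 1), and show that it fails for a set of two distributions (their Example 1). These results do not say for which radii the sets \eqref{set} permit the interchange, or how large the regret can be. For a single Wasserstein ball, closed forms are given in \cite{PPW,Wozabal,BCZ}. The use of convex envelopes to estimate duality gaps is classical; see Aubin and Ekeland \cite{AE}.

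Our first contribution is a complete answer to the question of exactness. The Mean-Variance reduction is exact for all markets and risk aversions if and only if
\begin{equation}\tag{V}\label{V}
\max\{r,\,-2qr'\}\,(qr)''+q\,(r')^2\le0\quad\text{on }Q.
\end{equation}
The Mean-CVaR reduction is exact for all markets if and only if $qr(q)$ is concave on $Q$. When \eqref{V} is strict, we also obtain exponential convergence to $\x^*$. This replaces the small, market-dependent $\varepsilon_0$ in Theorem 3 of \cite{SW} by a condition on $r$ alone. Apart from the case of equality, the condition cannot be weakened if the limit is always to be $\x^*$.

Our second contribution is the sharp size of the regret. Adding a constant to all returns shifts every disutility, so we measure regret against the shift-invariant \emph{loading}
\[
\Pi(\x)=F(\x)-\min\{D(P_N,\x),\,D(P_{S_0},\x)\}.
\]
This is what stress and ambiguity add to the disutility of the better regime. The worst ratio of the regret to $\Pi(\x^*)$, over markets and radii, is
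\begin{equation}\label{constants}
\kappa_V=\frac{\varepsilon^2}{q_+(1-q_+)}
\qquad\text{and}\qquad
\kappa_C=\frac{\sqrt\Theta-1}{\sqrt\Theta+1},\quad
\Theta=\frac{q_+(1-q_-)}{q_-(1-q_+)},
\end{equation}
for Mean-Variance and Mean-CVaR, respectively. The first result assumes that $q_+\le1/2$, and that stress neither raises the mean return of $\x^*$ nor lowers its disutility. The two constants behave very differently when crises are rare: $\kappa_V\le q_+/2$, whereas $\kappa_C\to1$ as $q_-/q_+\to0$.

Sections 2 and 3 treat the two disutilities. Section 4 applies the results to the radii used in \cite{SW}. Section 5 concludes and discusses short sales. The Appendix states the standard theorems we use.

\textbf{Notation:} Throughout, $\varepsilon>0$ and $Q\subset(0,1)$. Unless stated otherwise, a radius function is a positive $r\in C^2(Q)$. A \emph{market} is a triple $(d,P_N,P_{S_0})$. We write $D_N(\x)=D(P_N,\x)$ and $D_S(\x)=D(P_{S_0},\x)$. The Euclidean norm is $\|\cdot\|$, and $\e_i$ is the $i$-th basis vector. Using open balls, or restricting $a$ to an interval containing all its minimizers, as \cite{SW} does, changes neither $F$ nor $G$.

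\section{Mean-Var Disutility Function}

In this section $W=W_2$ and $D(P,\x)=\mathrm{Var}_P(\x'\R)-\gamma\E_P(\x'\R)$ with $\gamma>0$, so that $\psi_a(y)=(y-a)^2-\gamma y$. The laws $P_N,P_{S_0}$ have means $\mu_N,\mu_S$ and positive definite covariance matrices $\Sigma_N,\Sigma_S$. Put
\begin{align*}
u_N&=a+\gamma/2-\x'\mu_N, & N&=(\x'\Sigma_N\x+u_N^2)^{1/2},\\
u_S&=a+\gamma/2-\x'\mu_S, & S&=(\x'\Sigma_S\x+u_S^2)^{1/2}.
\end{align*}
The min-max objective of \cite{SW} is
\begin{equation}\label{h}
h(q,\x,a)=(1-q)N^2+q\big(S+r(q)\|\x\|\big)^2-a\gamma-\gamma^2/4.
\end{equation}
With $J(\x,a)=\max_{q\in Q}h(q,\x,a)$, we have $G(\x)=\min_aJ(\x,a)$. The first term of $h$ is strongly convex in $(\x,a)$, uniformly in $q$, and the rest is convex. Together with Lemma \ref{basic} below, this makes $F$ and $G$ strongly convex, so $\x^*$ and $\hat\x$ are unique.

\begin{Theorem}\label{exactV}
Let $r$ be a radius function on $Q$.
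\begin{enumerate}[label=\roman*.]
\item If \eqref{V} holds, then $F=G$ for every market and every $\gamma>0$.
\item If \eqref{V} fails, then there are a $\gamma>0$ and a two-asset market for which $\min_\Delta G>\min_\Delta F$ and $\hat\x\ne\x^*$.
\end{enumerate}
\end{Theorem}

Since $W_2^2(\cdot,P_{S_0})$ is convex, the natural way to make $\calS$ convex is to ask that $qr^2$ be concave. The identity
\begin{equation}\label{qr2}
(qr^2)''=2\big[r\,(qr)''+q(r')^2\big]
\end{equation}
shows that this implies \eqref{V}. The converse is false. The radius $r(q)=k-q$, with $k>q_+$, satisfies \eqref{V} strictly, although $qr^2$ is strictly convex for $q>2k/3$.

Algorithm 1 of \cite{SW} finds a maximizer $q$ of $h(\cdot,\x_k,a_k)$, takes a gradient step on $h(q,\cdot,\cdot)$, and projects the portfolio onto $\Delta$. Write $\z_k=(\x_k,a_k)$ for its iterates.

\begin{Theorem}\label{fast}
Suppose that the inequality in \eqref{V} is strict on $Q$. For every market, every $\gamma>0$ and every $\z_0\in\Delta\times\Real$, there are $\lambda,\eta_0>0$ such that any constant step size $\eta\in(0,\eta_0]$ gives
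\[
\|\z_T-\z^*\|^2\le(1-\eta\lambda)^T\,\|\z_0-\z^*\|^2\quad\text{for all }T,
\]
where $\z^*=(\x^*,a^*)$ and $a^*$ minimizes $J(\x^*,\cdot)$.
\end{Theorem}

We next drop \eqref{V}. We say that \emph{stress is adverse for $\x$} if $\x'\mu_S\le\x'\mu_N$ and $D_S(\x)\ge D_N(\x)$. This holds, for example, if stress lowers the mean and raises the variance of $\x'\R$.

\begin{Theorem}\label{sharpV}
Let $q_+\le1/2$ and $\gamma>0$.
\begin{enumerate}[label=\roman*.]
\item For every market and radius function, $G(\x)-F(\x)\le\kappa_V\Pi(\x)$ whenever stress is adverse for $\x$. In particular, if stress is adverse for $\x^*$, then
\[
F(\hat\x)-F(\x^*)\le\kappa_V\,\Pi(\x^*).
\]
\item For every $\kappa<\kappa_V$, there are a market and a radius function such that stress is adverse for $\x^*$ and $F(\hat\x)-F(\x^*)>\kappa\,\Pi(\x^*)$.
\end{enumerate}
\end{Theorem}

In the examples for part ii, the number of assets and the variances grow as $\kappa\uparrow\kappa_V$. Stress is not required to be adverse for the other portfolios.

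\subsection{Proofs of Results}

We begin with the least favorable distributions. Fix $\x\in\Delta$. Let $P_{q,a}$ be the mixture with weight $q$ whose stress component is the image of $P_{S_0}$ under
\begin{equation}\label{map}
\R\mapsto\R+\frac{r(q)}{S\|\x\|}\,(\x'\R-a-\gamma/2)\,\x .
\end{equation}
This map has mean squared displacement $r(q)^2$, so $P_{q,a}\in\calS$. It multiplies $\x'\R-a-\gamma/2$ by $1+r(q)\|\x\|/S$. Hence the mean of $\x'\R$ under $P_{q,a}$ is
\begin{equation}\label{mean}
y(q,a)=\x'\mu_N-q\big(\mu+\theta\,r(q)\|\x\|\big),
\end{equation}
where $\mu=\x'(\mu_N-\mu_S)$ and $\theta=u_S/S\in(-1,1)$.

\begin{lemma}\label{basic}
The following hold for every $\x\in\Delta$.
\begin{enumerate}[label=\roman*.]
\item $h(q,\x,a)=D(P_{q,a},\x)+(a-y(q,a))^2$ and $h_a(q,\x,a)=2(a-y(q,a))$.
\item $F(\x)=\max_{q\in Q}\min_ah(q,\x,a)$.
\item Let $a$ minimize $J(\x,\cdot)$, and let $Z$ be the set of maximizers of $h(\cdot,\x,a)$. There are $q',q''\in Z$ with $h_a(q',\x,a)\le0\le h_a(q'',\x,a)$. Moreover, $F(\x)=G(\x)$ if and only if $h_a(\cdot,\x,a)$ vanishes somewhere on $Z$.
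\end{enumerate}
\end{lemma}

\begin{proof}
For any $P$,
\begin{equation}\label{bias}
\E_P\psi_a(\x'\R)=\E_P(\x'\R-a-\gamma/2)^2-a\gamma-\gamma^2/4=D(P,\x)+(a-\E_P\,\x'\R)^2 .
\end{equation}
By Minkowski's inequality, this is at most $h(q,\x,a)$ for every member of $\calS$ with weight $q$. Equality holds for $P_{q,a}$. This proves the first identity in i, and differentiating \eqref{h} proves the second.

It follows that $D(P,\x)\le\min_ah(q,\x,a)$ for every member with weight $q$. At the minimizing $a$ we have $a=y(q,a)$, so $P_{q,a}$ attains the bound. This proves ii.

The existence of $q',q''$ follows from Danskin's theorem. If $h_a$ vanishes at $q\in Z$, then $a$ minimizes $h(q,\x,\cdot)$, so $F(\x)\ge G(\x)$. Conversely, let $F(\x)=G(\x)$ and let $q$ attain the maximum in ii. Then both inequalities in $F(\x)\le h(q,\x,a)\le G(\x)$ are equalities. Thus $h_a(q,\x,a)=0$ and $q\in Z$.
\end{proof}

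\subsubsection{Proof of Theorem \ref{exactV}}

For $s,n>0$, let $\phi_s(q)=q(s+r(q))^2$, and let $Z(s,n)$ be the set of maximizers of $\phi_s(q)-n^2q$ on $Q$. By \eqref{h}, the maximizers of $h(\cdot,\x,a)$ form the set $Z(S/\|\x\|,N/\|\x\|)$. We have
\begin{equation}\label{phi}
\phi_s'=(s+r)(s+r+2qr'),\qquad \phi_s''=2\big[(s+r)(qr)''+q(r')^2\big].
\end{equation}
Put $\omega=\max\{r,-2qr'\}>0$. At a given $q$, the two conditions $s>0$ and $\phi_s'>0$ together are equivalent to $s+r>\omega$.

\emph{Part i.} Condition \eqref{V} forces $(qr)''\le0$. By \eqref{phi}, it then gives $\phi_s''\le0$ wherever $\phi_s'>0$. So $\max\{\phi_s',0\}$ is nonincreasing. Consequently $\phi_s'-n^2$ is positive, zero and negative on three consecutive, possibly empty, intervals, and $Z(s,n)$ is an interval. By the intermediate value theorem, $h_a$ vanishes at a point of $Z$ between $q'$ and $q''$. Lemma \ref{basic} iii gives $F=G$.

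\emph{Part ii, Step 1: a disconnected set of maximizers.} By continuity, \eqref{V} fails at an interior point $\bar q$ of $Q$. Choose $s_0$ with $s_0+r(\bar q)$ slightly larger than $\omega(\bar q)$. Then $s_0>0$, $\phi_{s_0}'(\bar q)>0$ and $\phi_{s_0}''(\bar q)>0$. Choose positive $n_0,n_1$, and $s_1>s_0$, with
\[
n_0^2<\phi_{s_0}'(\bar q),\qquad n_1^2>\max_Q\phi_{s_0}',\qquad \min_Q\phi_{s_1}'>n_0^2 .
\]
Follow the two segments from $(s_0,n_1)$ to $(s_0,n_0)$ to $(s_1,n_0)$. On the first, $\bar q\notin Z(s,n)$ because $\phi_{s_0}''(\bar q)>0$. On the second, $\bar q\notin Z(s,n)$ because $\phi_s'(\bar q)\ge\phi_{s_0}'(\bar q)>n_0^2$.

At the start of the path $Z(s,n)=\{q_-\}$, and at its end $Z(s,n)=\{q_+\}$. The points of the path where $Z(s,n)$ meets $[q_-,\bar q]$, and those where it meets $[\bar q,q_+]$, form two nonempty closed sets covering the path. These sets must intersect. We obtain $s,n>0$ such that $Z(s,n)$ omits $\bar q$ and has points on both sides of it.

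\emph{Step 2: the two assets.} Let $\gamma=(1-\bar q)n$, and let the assets be uncorrelated in each regime. Asset 1 has mean $(\gamma-n)/2$ and variance $3n^2/4$ under $P_N$. It has mean $\gamma/2$ and variance $s^2$ under $P_{S_0}$. At $(\x,a)=(\e_1,0)$,
\[
u_N=n/2,\quad u_S=0,\quad N=n,\quad S=s,\quad h_a=n(\bar q-q).
\]
Since $h_a$ takes both signs on $Z(s,n)$, the point $a=0$ minimizes $J(\e_1,\cdot)$. Since $h_a$ does not vanish there, $G(\e_1)>F(\e_1)$.

Asset 2 has mean zero in both regimes, variance $1$ under $P_{S_0}$, and variance $\sigma^2$ under $P_N$. By Lemma \ref{basic}, the minimizer $a$ of $J(\e_2,\cdot)$ lies between two values of \eqref{mean}, so $|a|\le\max r$. Thus $S$ is bounded independently of $\sigma$, while $N\ge\sigma$. For large $\sigma$ the only maximizer is $q_-$, and so $G(\e_2)=F(\e_2)$.

\emph{Step 3: separating the portfolios.} Add a constant $c$ to the return of asset 1 in both regimes. This subtracts $\gamma cx_1$ from $F$ and from $G$. Let $\x^*(c),\hat\x(c)$ be the new minimizers, and put
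\[
g(c)=\min_\Delta\,[G(\x)-\gamma cx_1]-\min_\Delta\,[F(\x)-\gamma cx_1].
\]
By Danskin's theorem, $g'(c)=\gamma(x_1^*(c)-\hat x_1(c))$. As $c\to-\infty$, $g(c)\to G(\e_2)-F(\e_2)=0$. As $c\to\infty$, $g(c)\to G(\e_1)-F(\e_1)>0$. Hence there is a $c$ with $g(c)>0$ and $g'(c)\ne0$. The corresponding market has both required properties. \qed

\subsubsection{Proof of Theorem \ref{fast}}

By Theorem \ref{exactV}, $\z^*$ minimizes $J$ on $\Delta\times\Real$. By \eqref{phi} and strictness, $h_{qq}<0$ wherever $h_q=0$. The interval of maximizers is therefore a single point $q^*(\z)$. It is continuous in $\z$ because $Q$ is compact.

We show that $q^*$ is locally Lipschitz, by localizing the argument of Lemma 1 iii in \cite{SW}. Fix $\bar\z$. If $h_q(q^*(\bar\z),\bar\z)\ne0$, then $q^*$ equals one endpoint of $Q$ near $\bar\z$. Otherwise $h_{qq}\le-\alpha<0$ near $(q^*(\bar\z),\bar\z)$, for some $\alpha$. Take $\z,\tilde\z$ near $\bar\z$ with $q=q^*(\z)<\tilde q=q^*(\tilde\z)$. Optimality gives $h_q(q,\z)\le0\le h_q(\tilde q,\tilde\z)$, and so
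\[
\alpha(\tilde q-q)\le h_q(q,\tilde\z)-h_q(\tilde q,\tilde\z)\le h_q(q,\tilde\z)-h_q(q,\z)=O(\|\tilde\z-\z\|).
\]

It follows that $\nabla J(\z)=\nabla_\z h(q^*(\z),\z)$ is $L$-Lipschitz, for some $L$, on the compact set $\mathcal K=\{\z\in\Delta\times\Real:\|\z-\z^*\|\le\|\z_0-\z^*\|\}$. Let $\lambda\le L$ be a modulus of strong convexity of $J$. The point $\z^*$ is fixed by the projected step, and projection is nonexpansive. So for $\z_k\in\mathcal K$,
\[
\|\z_{k+1}-\z^*\|^2\le(1-2\eta\lambda+\eta^2L^2)\,\|\z_k-\z^*\|^2 .
\]
With $\eta_0=\lambda/L^2$, the iterates stay in $\mathcal K$ and the bound follows. \qed

\subsubsection{Proof of Theorem \ref{sharpV}}

\emph{Part i.} We suppress $\x$. Take $a,Z,q',q''$ from Lemma \ref{basic} iii, and put
\[
\alpha=\x'\mu_N-a,\qquad m(q)=q\big(\mu+\theta\,r(q)\|\x\|\big).
\]
The lemma gives $m(q')\le\alpha\le m(q'')$ and
\begin{equation}\label{active}
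G=D(P_{q,a})+(m(q)-\alpha)^2\qquad(q\in Z).
\end{equation}
Since $D(P_{q,a})\le F$, it follows that
\begin{equation}\label{quarter}
G-F\le\tfrac14\big(m(q'')-m(q')\big)^2 .
\end{equation}

By assumption $\mu\ge0$. If $\theta<0$, then $u_S=\mu+\gamma/2-\alpha<0$, which gives the contradiction $\alpha>\mu\ge m(q'')$. So $\theta\ge0$, and $m\ge0$ on $Q$. The map \eqref{map} therefore raises the variance of $\x'\R$ without raising its mean. Hence the stress component of $P_{q,a}$ has disutility at least $D_S\ge D_N$. The two component means differ by $m(q)/q$, so the formula for the variance of a mixture yields
\begin{equation}\label{budget}
\Pi\ge D(P_{q,a})-D_N\ge\frac{1-q}{q}\,m(q)^2 .
\end{equation}

Put $c=G-D_N-\alpha^2$. At $q''$, \eqref{active} and \eqref{budget} give $c\ge m(q'')^2-\alpha^2\ge0$, because $q''\le1/2$. At $q'$ they give $c\le\Pi$, because $0\le m(q')\le\alpha$. By \eqref{bias}, $N^2-a\gamma-\gamma^2/4=D_N+\alpha^2$. So the equation $h=G$ reads
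\[
S+r(q)\|\x\|=\sqrt{N^2+c/q}\qquad(q\in Z).
\]
Let $q_1\le q_2$ be $q',q''$ in increasing order, and let $m_i=m(q_i)$. Then
\[
0\le\frac{m_1}{q_1}-\frac{m_2}{q_2}
=\theta\left(\sqrt{N^2+\frac c{q_1}}-\sqrt{N^2+\frac c{q_2}}\right)
\le\sqrt{\frac\Pi{q_1}}-\sqrt{\frac\Pi{q_2}} .
\]
The left inequality and \eqref{budget} give
\[
m_2-m_1\le\Big(1-\frac{q_1}{q_2}\Big)m_2\le\Big(1-\frac{q_1}{q_2}\Big)\sqrt{\frac{\Pi q_2}{1-q_2}} .
\]
The right inequality gives
\[
m_1-m_2\le m_1-\frac{q_1}{q_2}m_2\le\Big(1-\sqrt{\frac{q_1}{q_2}}\Big)\sqrt{\Pi q_1},
\]
which is no larger than the previous bound. That bound is greatest for $q_1=q_-$ and $q_2=q_+$, where it equals $2\sqrt{\kappa_V\Pi}$. Now use \eqref{quarter} and \eqref{regret}.

\emph{Part ii.} We construct an asset that is optimal for $F$ but is overcharged by $G$, together with a diversified alternative that is charged almost correctly.

Put $\mu=(q_+(1-q_+))^{-1/2}$, so that $\kappa_V=\mu^2\varepsilon^2<1$. Fix $\delta\in(0,\kappa_V)$ and $d\ge2$, and define
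\[
\beta(q)=1+\delta(1-q)-\mu^2q(1-q),\qquad
\ell(q)=\beta(q)+\kappa_V-\delta-\mu^2(q-q_0)^2 .
\]
Then $0<\beta<2$ on $Q$, and $\ell$ is affine. For $\sigma\ge1$, let $r(q)=\beta(q)/(2\sigma q)$, $\mu_N=\mathbf 0$ and $\mu_S=-\mu\mathbf 1$. Let $\Sigma_N=\mathbf s_N\mathbf s_N'+\sigma^{-1}I$ and $\Sigma_S=\mathbf s_S\mathbf s_S'+\sigma^{-1}I$, where the two vectors are determined by
\[
\x'\mathbf s_N=\sigma+\frac{(1-x_1)\ell(0)}{2\sigma},\qquad
\x'\mathbf s_S=\sigma+\frac{(1-x_1)\ell(1)+\delta-\gamma\mu}{2\sigma}\qquad(\x\in\Delta).
\]
As $\sigma\to\infty$, uniformly on $\Delta$,
\begin{equation}\label{pure}
D_N(\x)-\sigma^2\to(1-x_1)\ell(0),\qquad D_S(\x)-\sigma^2\to(1-x_1)\ell(1)+\delta .
\end{equation}
By \eqref{h} and \eqref{bias},
\[
h=(1-q)D_N+qD_S+\mu^2q(1-q)+(a+q\mu)^2+2qr\|\x\|S+qr^2\|\x\|^2 .
\]
For bounded $a$ we have $S/\sigma\to1$. Hence $h-\sigma^2$ converges, uniformly in $q$, $\x$ and bounded $a$, to
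\[
h_\infty=1+\delta+(1-x_1)\big(\kappa_V-\delta-\mu^2(q-q_0)^2\big)+(\|\x\|-x_1)\beta(q)+(a+q\mu)^2 .
\]
By Lemma \ref{basic}, the minimizers in $a$ of $h$ and of $J$ satisfy $|a|\le\mu+\max r$, so they stay bounded. Thus $F-\sigma^2$ and $G-\sigma^2$ converge uniformly to $F_\infty=\max_q\min_ah_\infty$ and $G_\infty=\min_a\max_qh_\infty$.

Taking $q=q_0$ gives
\begin{equation}\label{Finf}
F_\infty(\x)\ge1+\delta+(1-x_1)(\kappa_V-\delta),\qquad\text{while}\quad F_\infty(\e_1)=1+\delta .
\end{equation}
So $\x^*\to\e_1$. By \eqref{pure}, stress is adverse for $\x^*$ when $\sigma$ is large, and $\Pi(\x^*)\to1+\delta$.

For any $a$, one of the two numbers $(a+q_\pm\mu)^2$ is at least $\kappa_V$. This gives the first inequality below, and the choice $a=-q_0\mu$ gives the second:
\[
1+\kappa_V+\delta x_1\le G_\infty(\x)\le1+\kappa_V+2\|\x\| .
\]
Comparing $\hat\x$ with $\mathbf 1/d$, we get $\limsup\hat x_1\le2/(\delta\sqrt d)$. By \eqref{Finf},
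\[
\liminf_{\sigma\to\infty}\frac{F(\hat\x)-F(\x^*)}{\Pi(\x^*)}\ge\Big(1-\frac2{\delta\sqrt d}\Big)\frac{\kappa_V-\delta}{1+\delta}.
\]
Choose $\delta$ small, then $d$ large, and then $\sigma$ large. \qed

\section{Mean-CVaR Disutility Function}

Now let $D(P,\x)=\E_P(-\x'\R)+\rho\,\CVaR(-\x'\R)$, with $\rho>0$ and $p\in(0,1)$ fixed. The reference laws have finite means, and $W=W_1$ has the $\ell_1$ norm as its cost. Put
\[
K=1+\frac\rho{1-p},\qquad b(q)=qr(q),\qquad P_q=(1-q)P_N+qP_{S_0}.
\]
Using the threshold formula of Rockafellar and Uryasev \cite{RU}, the authors of \cite{SW} arrive at $G(\x)=\min_\tau J(\x,\tau)$, where $J=\max_{q\in Q}h$ and
\begin{equation}\label{hC}
h(q,\x,\tau)=\rho\tau+\E_{P_q}\Big(-\x'\R+\frac\rho{1-p}(-\x'\R-\tau)_+\Big)+K\|\x\|_\infty b(q).
\end{equation}
Let $\bar b$ be the least concave majorant of $b$ on $Q$. The effect of the interchange is to enlarge the radius to $\bar b(q)/q$.

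\begin{lemma}\label{envelope}
For every $\x\in\Real^d$,
\[
F(\x)=\max_{q\in Q}\big[D(P_q,\x)+K\|\x\|_\infty b(q)\big],\qquad
G(\x)=\max_{q\in Q}\big[D(P_q,\x)+K\|\x\|_\infty\bar b(q)\big].
\]
\end{lemma}

For a first example, take one asset that loses $0$ in the normal regime and $1$ under stress. Let $p=0.95$, $\rho=1$, $Q=[0.01,0.09]$ and $r(q)=1/(2100q^2)$. Then $F$ is the maximum of $q+\min\{20q,1\}+0.01/q$. This function is convex on each side of $0.05$, and checking three points gives $F=1.25$. However, $G\ge1.05+(1+1/9)/2>1.6$.

For the general result, define
\[
\Lambda_z(q)=\min\Big\{\frac qz,\frac{1-q}{1-z}\Big\},\qquad
\kappa(r)=\sup_{z\in Q,\ H\ge0}\ \frac{H+\bar b(z)}{\max_{q\in Q}\,[H\Lambda_z(q)+b(q)]}-1 .
\]
The number $\kappa(r)$ does not depend on $p$, on $\rho$, or on the scale of $r$.

\begin{Theorem}\label{exactC}
For every radius function $r$,
\[
\sup\frac{F(\hat\x)-F(\x^*)}{\Pi(\x^*)}=\kappa(r),
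\]
where the supremum is over all markets and all choices of minimizers. If $qr(q)$ is concave on $Q$, then $\kappa(r)=0$ and $F=G$ in every market. Otherwise $\kappa(r)>0$, and there is a two-asset market in which $\min_\Delta G>\min_\Delta F$ and no minimizer of $G$ minimizes $F$.
\end{Theorem}

The bound over all radii holds for any number $m$ of regimes. In that setting, $Q$ is a compact convex set of strictly positive probability vectors in $\Real^m$. The set $\calS$ consists of the mixtures $\sum_iq_i\tilde P^{(i)}$ with $q\in Q$ and $W_1(\tilde P^{(i)},P^{(i)})\le r_i(q)$, where each $r_i\ge0$ is continuous. We keep \eqref{hC}, and put
\begin{gather*}
P_q=\sum_iq_iP^{(i)},\qquad b(q)=\sum_iq_ir_i(q),\\
\Pi(\x)=F(\x)-\min_iD(P^{(i)},\x),\qquad
\Theta=\max_{q,\tilde q\in Q}\ \max_{i,j}\ \frac{q_i\tilde q_j}{q_j\tilde q_i}.
\end{gather*}
For the weight vectors $(1-q,q)$, this $\Theta$ agrees with \eqref{constants}.

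\begin{Theorem}\label{sharpC}
For any number of regimes, every market and every $\x$,
\[
G(\x)-F(\x)\le\kappa_C\,\Pi(\x),\qquad\kappa_C=\frac{\sqrt\Theta-1}{\sqrt\Theta+1}.
\]
Hence the regret is at most $\kappa_C\Pi(\x^*)$. In the two-regime model \eqref{set}, $\sup_r\kappa(r)=\kappa_C$ for every interval $Q$.
\end{Theorem}

The number $\log\Theta$ is the diameter of $Q$ in Hilbert's projective metric, and $\kappa_C=\tanh(\frac14\log\Theta)$ is the associated contraction coefficient of Birkhoff \cite{Birkhoff}. The elementary estimate \eqref{birk} below is of the kind familiar from that theory; see also Cohen and Fausti \cite{CF}.

\subsection{Proofs of Results}

\subsubsection{Proof of Lemma \ref{envelope}}

The integrand in \eqref{hC} is $K\|\x\|_\infty$-Lipschitz in $\R$ for the $\ell_1$ norm. So every member of $\calS$ with weight $q$ has disutility at most $D(P_q,\x)+K\|\x\|_\infty b(q)$.

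For the reverse bound, draw $\R$ from $P_q$ together with its regime. Let $E$ be the event that stress occurs and an independent coin with success probability $\delta$ succeeds. On $E$, move $\R$ by $r(q)/\delta$ along a coordinate with $|x_i|=\|\x\|_\infty$, in the direction that raises the loss. The new law is in $\calS$, and its mean loss is larger by $\|\x\|_\infty b(q)$.

Take a density $\xi$ that is optimal in \eqref{dual} for the original loss. Raise it to $1/(1-p)$ on $E$, and scale it down off $E$ to keep its mean equal to one. The scaling factor tends to one as $\delta\to0$. Using this density in \eqref{dual} shows that CVaR rises by at least $\|\x\|_\infty b(q)/(1-p)-o(1)$. This proves the formula for $F$. Moving mass in each regime proves it for $m$ regimes as well.

The first two terms of \eqref{hC} are affine in $q$. Replacing $b$ by $\bar b$ therefore leaves $J$ unchanged. The new objective is concave in $q$ and convex in $\tau$, and Sion's theorem gives the formula for $G$. \qed

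\subsubsection{Proof of Theorem \ref{exactC}}

If $z$ maximizes $b$, the ratio defining $\kappa(r)$ equals one. So $\kappa(r)\ge0$. If $b$ is concave, the ratio never exceeds one, and $F=G$ by Lemma \ref{envelope}. Otherwise choose $z$ with $\bar b(z)>b(z)$, and let $H=\max_Q|b'|$. Since $1-\Lambda_z(q)\ge|q-z|$, the denominator equals $H+b(z)$. Thus $\kappa(r)>0$.

\emph{Upper bound.} Fix $\x\in\Delta$, and let $B=\min\{D_N(\x),D_S(\x)\}$. The function $q\mapsto D(P_q,\x)-B$ is a minimum of affine functions, so it is concave on $[0,1]$. It is nonnegative at both endpoints. Hence it is nonnegative throughout, and
\begin{equation}\label{tent}
D(P_q,\x)-B\ge\Lambda_z(q)\,\big(D(P_z,\x)-B\big).
\end{equation}
Let $z$ attain the maximum for $G(\x)$ in Lemma \ref{envelope}, and write $D(P_z,\x)-B=K\|\x\|_\infty H$. Then
\[
G(\x)-B=K\|\x\|_\infty\big(H+\bar b(z)\big),\qquad
\Pi(\x)\ge K\|\x\|_\infty\max_Q\,[H\Lambda_z+b].
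\]
So $G(\x)-F(\x)\le\kappa(r)\Pi(\x)$, and \eqref{regret} bounds the regret.

\emph{Lower bound.} Fix $z,H$ for which the ratio exceeds one; then $H>0$. We construct an asset for which \eqref{tent} is an equality. Put
\[
\delta=\min\{1-p,\,p/2\},\qquad A=\frac{KH(1-p)}{\rho\,\delta z(1-z)},\qquad A'=A+\frac{KH}{\delta(1-z)} .
\]
Under $P_q$, let the loss of asset 1 equal $A$ with probability $1-p+\delta(q-z)$, equal $-A'$ with probability $\delta q$, and vanish otherwise. These probabilities are affine in $q$ and valid on $[0,1]$, so they define the two regimes. The loss is nonnegative with probability at least $1-p$. Hence its CVaR is
\[
A\min\Big\{1,\ 1+\frac{\delta(q-z)}{1-p}\Big\}.
\]
It follows that $D(P_q,\e_1)$ has slope $KH/z$ for $q<z$, and slope $-KH/(1-z)$ for $q>z$. After adding a constant to the loss, $D(P_q,\e_1)=KH\Lambda_z(q)$. Writing $F_1=F(\e_1)$ and $G_1=G(\e_1)$, we have
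\[
\Pi(\e_1)=F_1=K\max_Q\,[H\Lambda_z+b],\qquad G_1\ge K\big(H+\bar b(z)\big)>F_1 .
\]

Choose $c\in(F_1,G_1)$. Give each of the other $d-1$ assets the constant loss $c/(1+\rho)$ under both reference laws. Then $D(P_q,\x)=x_1D(P_q,\e_1)+(1-x_1)c$ for $x_1\ge0$. By Lemma \ref{envelope},
\begin{equation}\label{lines}
F(\x)\ge c-x_1(c-F_1),\qquad G(\x)\ge c+x_1(G_1-c),
\end{equation}
with equality in both when $\|\x\|_\infty=x_1$.

Thus $\x^*=\e_1$ and $\min_\Delta G\ge c>F_1$. Comparison with $\mathbf 1/d$ shows that every minimizer of $G$ has $\hat x_1\le1/d$. Therefore
\[
F(\hat\x)-F(\x^*)\ge(1-1/d)(c-F_1).
\]
This is positive already for $d=2$. Letting $d\to\infty$ and $c\uparrow G_1$, and then taking the supremum over $z$ and $H$, completes the proof. \qed

\begin{Remark}
No other use of $J$ removes this loss. The continuous radius $\bar b(q)/q$ produces the same $J$ as $r$, and its true robust disutility is $G$. Take $c=(F_1+G_1)/2$. By \eqref{lines}, every portfolio has regret at least $(1-1/d)(G_1-F_1)/4$ under one of the two radii.
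\end{Remark}

\subsubsection{Proof of Theorem \ref{sharpC}}

Fix $\x$ and suppress it. Let $t<G$, $B=\min_iD(P^{(i)})$ and $\beta=K\|\x\|_\infty b$. The sets $\{\tau:h(q,\tau)\le t\}$, for $q\in Q$, are compact intervals, possibly empty, with no common point. So two of them, indexed by $q'$ and $q''$, are disjoint. By Sion's theorem, there is a $\lambda\in[0,1]$ with
\[
t<\min_\tau\big[\lambda h(q',\tau)+(1-\lambda)h(q'',\tau)\big]=D(P_z)+\lambda\beta(q')+(1-\lambda)\beta(q''),
\]
where $z=\lambda q'+(1-\lambda)q''\in Q$.

Put $H=D(P_z)-B\in[0,\Pi]$ and $\Lambda_z(q)=\min_iq_i/z_i$. Every $q$ can be written as $\Lambda_z(q)z+(1-\Lambda_z(q))\tilde q$ for a probability vector $\tilde q$. So concavity again gives \eqref{tent}. The formula for $F$ then yields $\beta(q)\le\Pi-H\Lambda_z(q)$ on $Q$. Substituting,
\[
t<F+H\big[1-\lambda\Lambda_z(q')-(1-\lambda)\Lambda_z(q'')\big].
\]
The bracket vanishes if $\lambda\in\{0,1\}$. Otherwise put
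\[
U=\frac{1-\lambda}\lambda\max_i\frac{q_i''}{q_i'},\qquad V=\frac\lambda{1-\lambda}\max_i\frac{q_i'}{q_i''},
\]
so that $1\le UV\le\Theta$. The bracket equals
\begin{equation}\label{birk}
1-\frac1{1+U}-\frac1{1+V}=\frac{UV-1}{(1+U)(1+V)}\le\frac{\sqrt{UV}-1}{\sqrt{UV}+1}\le\kappa_C .
\end{equation}
Letting $t\uparrow G$ proves the bound. With Theorem \ref{exactC}, it gives $\kappa(r)\le\kappa_C$.

For sharpness, let $q',q''$ be the endpoints of the interval $Q$, and choose $\lambda$ so that $U=V$. Then equality holds throughout \eqref{birk}. Take the resulting $z$, together with $H=1$ and $b=1-\Lambda_z$. The denominator in $\kappa(r)$ is one, and
\[
\bar b(z)\ge\lambda b(q')+(1-\lambda)b(q'')=\kappa_C .
\]
The ratio is continuous in $b$ for the uniform norm. So we may approximate $b$ by polynomials that are positive on $Q$, and set $r=b/q$. \qed

\section{Beta-Shaped Radii}

The experiments of \cite{SW} use the radii
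\[
r_M(q)=c\,q^{Mq_0}(1-q)^{M(1-q_0)},\qquad c,M>0,
\]
which peak at $q_0$. For this family our conditions can be solved explicitly. Put
\[
\varepsilon_k=\frac{\sqrt{(1-q_0)(1+kMq_0)}-(1-q_0)}{1+kM},\qquad k=1,2 .
\]

\begin{Proposition}\label{beta}
We have $0<\varepsilon_k<q_0$, and the following hold for $r=r_M$.
\begin{enumerate}[label=\roman*.]
\item The Mean-Variance reduction is exact for all markets and all $\gamma>0$ if and only if $\varepsilon\le\varepsilon_2$. Theorem \ref{fast} applies whenever $\varepsilon<\varepsilon_2$.
\item The Mean-CVaR reduction is exact for all markets if and only if $\varepsilon\le\varepsilon_1$.
\item For fixed $Q$, $\displaystyle\liminf_{M\to\infty}\kappa(r_M)\ge\frac{\sqrt{q_+}-\sqrt{q_0}}{\sqrt{q_+}+\sqrt{q_0}}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
With $n=i+j$, the second derivative of $q^i(1-q)^j$ has the sign of
\[
n(n-1)q^2-2i(n-1)q+i(i-1).
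\]
So $(qr_M^k)''$ is negative exactly between the two positive roots
\[
\frac{1+kMq_0\pm\sqrt{(1-q_0)(1+kMq_0)}}{1+kM}.
\]
The smaller root is $q_0-\varepsilon_k<q_0$, and the midpoint of the roots exceeds $q_0$. Hence $(qr_M^k)''\le0$ on $Q$ exactly when $\varepsilon\le\varepsilon_k$, with strict inequality when $\varepsilon<\varepsilon_k$. This proves ii. By \eqref{qr2}, it also proves the positive assertions of i. If $\varepsilon>\varepsilon_2$, then $(qr_M^2)''>0$ and $r_M'>0$ at $q_-$, so \eqref{V} fails there.

For iii, take $H=1$ and $z=\sqrt{q_0q_+}$. Scale $r_M$ so that $b(q_0)=1-q_0/z=1-\Lambda_z(q_0)$. Then $b(q)\le(q/q_0)b(q_0)$ on $Q$, and $b\to0$ uniformly outside any neighborhood of $q_0$. So $\max_Q[\Lambda_z+b]\to1$, while
\[
\bar b(z)\ge\frac{q_+-z}{q_+-q_0}\,b(q_0)=\frac{\sqrt{q_+}-\sqrt{q_0}}{\sqrt{q_+}+\sqrt{q_0}} .\qedhere
\]
\end{proof}

For the values $M=10$ and $q_0=0.024$ that appear in \cite{SW}, we get $\varepsilon_2\approx0.01076$ and $\varepsilon_1\approx0.01128$. Both reductions are therefore exact for $\varepsilon=0.01$, and both fail in some markets for $\varepsilon=0.02$. On the latter interval, $\kappa_V\approx0.0095$ and $\kappa_C\approx0.54$, and the lower bound in iii is about $0.15$. These figures are worst cases. We make no claim about the regret in the particular market simulated in \cite{SW}.

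\section{Conclusion}

We have identified the radii for which the two min-max reductions of \cite{SW} are always exact, and have shown that the strict form of the Mean-Variance condition gives exponential convergence. For other radii, the worst relative regret has order $\varepsilon$ for Mean-CVaR. It has order $\varepsilon^2$ for Mean-Variance when $q_+\le1/2$ and stress is adverse for the optimum. In these cases one should minimize the convex function $F$ itself, using Lemma \ref{basic} ii or Lemma \ref{envelope}. We have not determined the Mean-Variance constant without the two assumptions.

With unlimited short sales, the Mean-CVaR error can be infinite. Suppose that $qr(q)$ is not concave. Take the market in the proof of Theorem \ref{exactC}, and require only $\mathbf 1'\x=1$. If $x_1\to\infty$ and the other weights are equal, then \eqref{lines} holds with equality, so $F(\x)\to-\infty$. On the other hand, \eqref{lines} gives $G(\x)\ge c$ for $x_1\ge0$. For $x_1<0$, convexity of $D(P_z,\cdot)$ gives
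\[
G(\x)\ge D(P_z,\x)\ge x_1D(P_z,\e_1)+(1-x_1)c\ge c .
\]
Thus the min-max problem has a finite value, although the robust problem is unbounded below.

\section{Appendix}

\begin{Theorem}[Danskin; Proposition A.3.2 in \cite{Bertsekas}]
Let $Y\subset\Real^m$ be compact, and let $\phi:\Real^n\times Y\to\Real$ be continuous, and convex in its first argument. The directional derivative of $f(u)=\max_{y\in Y}\phi(u,y)$ is the maximum of the directional derivatives of $\phi(\cdot,y)$ over the maximizers $y$. If the maximizer $y$ is unique and $\phi(\cdot,y)$ is differentiable at $u$, then $\nabla f(u)=\nabla_u\phi(u,y)$.
\end{Theorem}

\begin{Theorem}[Sion \cite{Sion}, special case]
Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $Y$ compact. Let $f:X\times Y\to\Real$ be continuous, convex in its first argument and concave in its second. Then $\inf_X\max_Yf=\max_Y\inf_Xf$.
\end{Theorem}

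\begin{Theorem}[Representations of CVaR; \cite{RU} and Chapter 6 of \cite{SDR}]
For an integrable loss $L$ and $p\in(0,1)$,
\begin{equation}\label{dual}
\CVaR(L)=\min_{\tau\in\Real}\Big\{\tau+\frac{\E(L-\tau)_+}{1-p}\Big\}
=\max\Big\{\E(\xi L):0\le\xi\le\frac1{1-p},\ \E\xi=1\Big\}.
\end{equation}
\end{Theorem}

\end{document}
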